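# Strong Convergence Theorems with Optimal Residual Bounds for Nonexpansive Nonself-Mappings and Inverse-Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

Iiduka and Takahashi proved, without a rate, that a Halpern-type scheme in a Hilbert space converges strongly to a fixed point of a nonexpansive nonself-mapping which also solves an inverse-strongly-monotone variational inequality, provided such a point exists. We bound the residual of this scheme for all their parameters. For a constant step size, we then split the anchor term in two. The resulting sequence has the same limit, and its residual at any one step $m$ fixed in advance is at most $D/\sqrt m$, where $D$ is the initial distance to the solution set. No method with $m$ evaluations of the nonexpansive mapping, even a randomized one, has a smaller dimension-free bound. A second strongly convergent scheme treats separate tolerances for the two problems. Its two evaluation counts are asymptotically optimal for self-mappings. For nonself-mappings, one count is asymptotically optimal and the other is within a factor $5/4$ of optimal.

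*Keywords:* Halpern iteration, nonexpansive nonself-mapping, inverse-strongly-monotone mapping, strong convergence, oracle complexity

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 90C60

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We consider a *nonexpansive* mapping $S:C\to H$ and an *$\alpha$-inverse-strongly-monotone* mapping $A:C\to H$, where $\alpha>0$. Thus
$$\|Su-Sv\|\le\|u-v\|,\qquad \langle u-v,Au-Av\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in C).$$
Write $F(S)$ for the fixed point set of $S$, and $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Put
$$\Omega=F(S)\cap VI(C,A),\qquad T_\lambda=P_C(I-\lambda A).$$
Assuming $\Omega\neq\emptyset$, Iiduka and Takahashi [6, Theorem 3.2] studied the scheme
$$x_0=x\in C,\qquad x_{n+1}=P_C\big(\alpha_{n+1}x+(1-\alpha_{n+1})ST_{\lambda_n}x_n\big),\tag{1}$$
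with $\alpha_n\in[0,1)$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. They showed that $x_n\to P_\Omega x$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and both parameter sequences have bounded variation.

Let $D=\|x-P_\Omega x\|$. For one self-mapping, Lieder [10] bounded the residual of Halpern's iteration [5] by $2D/(n+1)$, and Park and Ryu [12] proved that no deterministic method does better. For two self-mappings, Leuştean and Pinto [9, Proposition 3.9] obtained residuals $O(n^{-1/2})$ for a related scheme of Dinis and Pinto [4]. We know of no published optimal bound in the setting of [6].

For $0<\lambda<2\alpha$, we measure accuracy by the *residual*
$$R_\lambda(v)=\big(\|v-ST_\lambda v\|^2+\kappa_\lambda\|v-T_\lambda v\|^2\big)^{1/2},\qquad \kappa_\lambda=1-\frac{\lambda}{2\alpha}.$$
It uses only quantities computed in (1) and vanishes exactly on $\Omega$. It also controls each problem separately:
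$$\|v-T_\lambda v\|\le\kappa_\lambda^{-1/2}R_\lambda(v),\qquad \|v-Sv\|\le(1+\kappa_\lambda^{-1})^{1/2}R_\lambda(v).\tag{2}$$

Theorem 3.1 contains the theorem of [6] and adds an explicit estimate. Our main result, Theorem 3.3, attains $R_\lambda(x_m)\le D/\sqrt m$ at a prescribed step $m$, with the same evaluations per step as (1). It also shows that (1) itself, with $\alpha_n=1/(n+1)$ and constant $\lambda$, attains $D/\sqrt n$ up to the factor $1+n^{-1/2}$ at every step. By Theorem 5.1, $D/\sqrt m$ is the exact dimension-free minimax value.

Finally, we ask how many evaluations of $S$ and of $A$ are needed to obtain $\|v-Sv\|\le\varepsilon$ and $\|v-T_{2\alpha}v\|\le\delta$. If $S(C)\subset C$, the answers for fixed $\varepsilon,\delta$ and $D\to\infty$ are asymptotically
$$\frac{D^2}{\varepsilon(\varepsilon+\delta)}\qquad\text{and}\qquad\frac{D^2}{\delta(\varepsilon+\delta)},$$
and a strongly convergent scheme approaches both at once. For nonself-mappings the first number becomes $D^2/\varepsilon^2$, and our scheme approaches it while losing at most a factor $5/4$ in the second (Theorem 5.2).

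## 2. Preliminaries

The following standard facts can be found in [1]. For $u,v\in H$ and $c\in C$, we have $\langle u-P_Cu,P_Cu-c\rangle\ge0$ and
$$\|P_Cu-P_Cv\|^2\le\|u-v\|^2-\|(u-P_Cu)-(v-P_Cv)\|^2.\tag{3}$$
A mapping $W:C\to H$ is nonexpansive if and only if $I-W$ is $1/2$-inverse-strongly-monotone. In that case, if $v_n\in C$ and $v_n-Wv_n\to0$, every weak cluster point of $\{v_n\}$ lies in $F(W)$. For $0<\lambda\le2\alpha$, the mapping $T_\lambda$ is nonexpansive and $F(T_\lambda)=VI(C,A)$.

Let $v\in C$ and $z\in\Omega$, and put $e=v-T_\lambda v$ and $f=Av-Az$. By (3),
$$\begin{aligned}\|T_\lambda v-z\|^2&\le\|v-z-\lambda f\|^2-\|e-\lambda f\|^2\\&\le\|v-z\|^2-\|e\|^2+2\lambda\big(\langle e,f\rangle-\alpha\|f\|^2\big)\le\|v-z\|^2-\kappa_\lambda\|e\|^2.\end{aligned}\tag{4}$$
Combining this with the identity
$$2\langle v-w,v-z\rangle=\|v-w\|^2+\|v-z\|^2-\|w-z\|^2\tag{5}$$
gives
$$R_\lambda(v)^2\le2\langle v-ST_\lambda v,v-z\rangle.\tag{6}$$
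Also, $T_\lambda v=P_C\big(T_\lambda v+\frac\mu\lambda(v-\lambda Av-T_\lambda v)\big)$ for $\mu>0$. Hence
$$\|T_\lambda v-T_\mu v\|\le\frac{|\lambda-\mu|}{\lambda}\|v-T_\lambda v\|.\tag{7}$$

We use two known lemmas.

**Lemma 2.1** (Xu [16]). *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Lemma 2.2** (Wittmann [14], Lieder [10]). *Let $W:C\to C$ be nonexpansive with $F(W)\ne\emptyset$. Let $x_0\in C$ and $x_n=(x_0+nWx_{n-1})/(n+1)$. Then $x_n\to z=P_{F(W)}x_0$, and $\|x_n-Wx_n\|\le2\|x_0-z\|/(n+1)$.*

## 3. Strong Convergence Theorems

In the three theorems of this section, $\Omega\neq\emptyset$, $x\in C$, $z=P_\Omega x$ and $D=\|x-z\|$. We begin with general parameters and refine the argument of [6].

**Theorem 3.1.** *Let $\{x_n\}$ be given by (1), with $\alpha_n\in[0,1)$ for $n\ge1$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. Put $\alpha_0=1$, $\pi_{k,n}=\prod_{j=k+1}^{n+1}(1-\alpha_j)$ and*
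$$\omega_n=2\alpha_{n+1}+2\sum_{k=1}^{n+1}\pi_{k,n}|\alpha_k-\alpha_{k-1}|+\frac1{a\sqrt{\kappa_b}}\Big(\sum_{k=1}^n\pi_{k,n}|\lambda_k-\lambda_{k-1}|^2\Big)^{1/2}.$$
*Then $R_{\lambda_n}(x_n)\le2D\sqrt{\omega_n}$. If moreover*
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum|\lambda_{n+1}-\lambda_n|^2<\infty,$$
*then $\omega_n\to0$ and $x_n\to z$ strongly.*

**Proof.** Put $y_n=T_{\lambda_n}x_n$, $e_n=\|x_n-y_n\|$, $u_0=x$ and $u_{n+1}=\alpha_{n+1}x+(1-\alpha_{n+1})Sy_n$. Since $x_n=P_Cu_n$, (3) and (4) give
$$\|Sy_n-z\|^2\le\|u_n-z\|^2-\|u_n-x_n\|^2-\kappa_{\lambda_n}e_n^2.\tag{8}$$
By convexity,
$$D^2-\|u_{n+1}-z\|^2\ge(1-\alpha_{n+1})\big(D^2-\|u_n-z\|^2+\kappa_be_n^2\big).$$
By induction, $u_n$ and $Sy_n$ lie within $D$ of $z$, and $\kappa_b\sum_{k=0}^n\pi_{k,n}e_k^2\le D^2$.

Let $d_n=\|u_{n+1}-u_n\|$. Then $d_0\le2D|\alpha_1-\alpha_0|$, and (7) gives, for $n\ge1$,
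$$d_n\le(1-\alpha_{n+1})\big(d_{n-1}+a^{-1}|\lambda_n-\lambda_{n-1}|e_n\big)+2D|\alpha_{n+1}-\alpha_n|.$$
We iterate this and apply the Cauchy–Schwarz inequality to the terms containing $e_k$. For $g_n=u_n-Sy_n$, the result is
$$\|g_n\|\le d_n+2D\alpha_{n+1}\le D\omega_n.$$
By (5) and (8),
$$\|g_n\|^2+\|u_n-x_n\|^2+\kappa_{\lambda_n}e_n^2\le2\langle g_n,u_n-z\rangle\le2D^2\omega_n.$$
Since $\|x_n-Sy_n\|^2\le2\|g_n\|^2+2\|u_n-x_n\|^2$, the estimate follows.

Under the additional conditions, $\pi_{k,n}\to0$ for each $k$, so $\omega_n\to0$ by dominated convergence. Then $u_n-x_n\to0$. By (2) and (7), also $x_n-Sx_n\to0$ and $x_n-T_ax_n\to0$. Thus all weak cluster points of $\{u_n\}$ lie in $\Omega$, and $\limsup\langle x-z,u_n-z\rangle\le0$. Since
$$\|u_{n+1}-z\|^2\le(1-\alpha_{n+1})\|u_n-z\|^2+2\alpha_{n+1}\langle x-z,u_{n+1}-z\rangle,$$
Lemma 2.1 finishes the proof. □

To obtain the exact bound, we move part of the anchor $x$ outside the projection. Fix an integer $m\ge1$ and put
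$$m_n=\max\{m,n\},\qquad\beta_n=\frac{m_n-n}{(n+1)m_n},\qquad\gamma_n=\frac1{m_n+1}.$$
For a mapping $W:C\to H$, consider
$$x_0=x,\qquad x_n=\beta_nx+(1-\beta_n)P_C\big(\gamma_nx+(1-\gamma_n)Wx_{n-1}\big).\tag{9}$$
Note that $(1-\beta_n)(1-\gamma_n)=n/(n+1)$. So if $W(C)\subset C$, then (9) is the iteration of Lemma 2.2, whatever $m$ is.

The next lemma needs no fixed point. The weights $k(k+1)$ in its proof come from Lieder [10]; see also [3]. The new point is the treatment of the projection.

**Lemma 3.2.** *Let $W:C\to H$ be nonexpansive, let $x\in C$, and let $\{x_n\}$ be given by (9). Then*
$$2n\langle x_n-Wx_n,x_n-y\rangle\le\|x-y\|^2\tag{10}$$
*for all $n\ge1$ and $y\in(x+nC)/(n+1)$. For $n=m$, (10) holds for all $y\in C$.*

**Proof.** By translation, assume $x=0$. Put
$$\tau_k=\frac k{k+1},\qquad s_k=1+\frac1{m_k},\qquad p_k=P_{s_kC}Wx_{k-1},\qquad\nu_k=Wx_{k-1}-p_k.$$
Then $x_k=\tau_kp_k$. Let $h_k=\sup_{c\in C}\langle\nu_k,c\rangle$. The projection inequality gives $\langle\nu_k,p_k\rangle=s_kh_k$, and $h_k\ge0$ because $0\in C$. Also $\langle\nu_k,p_j\rangle\le s_jh_k$ for all $j$. Hence, for $k\ge2$,
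$$\langle\nu_k-\nu_{k-1},p_k-p_{k-1}\rangle\ge(s_k-s_{k-1})(h_k-h_{k-1}).$$
Since $W$ is nonexpansive, this implies
$$\|p_k-p_{k-1}\|^2\le\|x_{k-1}-x_{k-2}\|^2+2(s_{k-1}-s_k)(h_k-h_{k-1}).$$

Define $V_k=k(k+1)\|x_k-x_{k-1}\|^2-\tau_k\|p_k\|^2$, so that $V_1=0$. Expanding the squares, we find for $k\ge2$
$$\begin{aligned}V_k&=k(k-1)\|p_k-p_{k-1}\|^2-\tau_{k-1}\|p_{k-1}\|^2\\&\le V_{k-1}+2k(k-1)(s_{k-1}-s_k)(h_k-h_{k-1}).\end{aligned}$$
The number $k(k-1)(s_{k-1}-s_k)$ is $0$ for $k\le m$ and $1$ for $k>m$. Therefore
$$V_n\le0\quad(n\le m),\qquad V_n\le2(h_n-h_m)\le2h_n\quad(n>m).\tag{11}$$

Now let $y\in H$. Put $B=I-W$, $d=x_n-x_{n-1}$ and $f=Bx_n-Bx_{n-1}$. From $2\langle f,d\rangle\ge\|f\|^2$ we get
$$2n\langle f,x_n-y\rangle\le2\langle nf,x_n-y+nd\rangle-\|nf\|^2\le\|x_n-y+nd\|^2.$$
Moreover, $nBx_{n-1}=-nd-x_n-n\nu_n$. Adding $2n\langle Bx_{n-1},x_n-y\rangle$ to both sides gives
$$\begin{aligned}2n\langle Bx_n,x_n-y\rangle&\le\|y\|^2+n^2\|d\|^2-\|x_n\|^2-2n\langle\nu_n,x_n-y\rangle\\&=\|y\|^2+\tau_nV_n-2n\langle\nu_n,x_n-y\rangle.\end{aligned}$$

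If $y\in\tau_nC$, then $\langle\nu_n,x_n-y\rangle\ge\tau_n(s_n-1)h_n=\tau_nh_n/m_n$, and (11) yields (10). If $n=m$ and $y\in C$, then $\tau_ms_m=1$, so $\langle\nu_m,x_m\rangle=h_m\ge\langle\nu_m,y\rangle$. Again (11) yields (10). □

The main theorem follows from this lemma.

**Theorem 3.3.** *Let $0<\lambda<2\alpha$ and $m\ge1$. Suppose $x_0=x$ and*
$$x_n=\beta_nx+(1-\beta_n)P_C\big(\gamma_nx+(1-\gamma_n)SP_C(x_{n-1}-\lambda Ax_{n-1})\big).$$
*Then $x_n\to z$ strongly, and*
$$R_\lambda(x_m)\le\frac D{\sqrt m},\qquad R_\lambda(x_n)\le\frac D{\sqrt{n+1}}+\frac D{n+1}\quad(n\ge1).$$
*If $S(C)\subset C$, then $R_\lambda(x_n)\le D/\sqrt n$ for all $n\ge1$.*

For $m=1$, this sequence is exactly (1) with $\alpha_n=1/(n+1)$ and $\lambda_n=\lambda$.

**Proof.** Let $\{x_n'\}$ be the sequence for $m=1$. By Theorem 3.1, $x_n'\to z$. For $n\ge m$ we have $\|x_n-x_n'\|\le\frac n{n+1}\|x_{n-1}-x_{n-1}'\|$, so $x_n\to z$ as well.

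Put $W=ST_\lambda$ and $Q_n=2\langle x_n-Wx_n,x_n-z\rangle$. By (6),
$$\|x_n-Wx_n\|^2\le R_\lambda(x_n)^2\le Q_n.$$
Lemma 3.2 with $y=z$ gives $Q_m\le D^2/m$. With $y=(x+nz)/(n+1)$, it gives
$$Q_n\le\frac{nD^2}{(n+1)^2}+\frac{2D\sqrt{Q_n}}{n+1},\qquad\text{that is,}\qquad\Big(\sqrt{Q_n}-\frac D{n+1}\Big)^2\le\frac{D^2}{n+1}.$$
This proves both estimates. If $S(C)\subset C$, the sequence does not depend on $m$, so we may take $m=n$. □

**Remark.** Coefficients that depend on a prescribed final step also occur in exactly optimal methods for composite minimization; see [7].

Next we allow different numbers of evaluations of $S$ and $A$. Put $T=T_{2\alpha}$. Fix integers $k,l\ge1$, let $L=k+l$, and set $U_j=S$ for $1\le j\le k$ and $U_j=T$ for $k<j\le L$. For $0<\eta\le1/2$, put $t=1-\eta$ and $\sigma=\eta/L^2$. Consider the Hilbert space
$$Y=\Big\{y\in H^L:\sum_jy_j=0\Big\},\qquad[y,y']=\frac t\sigma\sum_j\langle y_j,y_j'\rangle,\qquad|y|^2=[y,y].$$
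For $\xi=(v,y)\in C\times Y$, put $v_1=v$ and
$$w_j=P_C(U_jv_j+y_j),\qquad v_{j+1}=\eta v_j+tw_j\qquad(1\le j\le L).$$
With $\bar w=\frac1L\sum_jw_j$ and $\tilde y_j=y_j-\sigma(w_j-\bar w)$, define
$$\Phi\xi=\big(v_{L+1},(1-\eta^3)\tilde y\big)\in C\times Y.$$
Multipliers with zero sum go back to Spingarn's method of partial inverses [13]. Here they vary slowly and keep the $L$ evaluation points close together.

**Theorem 3.4.** *Let $\xi_0=(x,0)$ and $\xi_n=(\xi_0+n\Phi\xi_{n-1})/(n+1)$. Let $x_n$ be the first component of $\xi_n$, which requires $p=kn$ evaluations of $S$ and $q=ln$ evaluations of $A$. Then $x_n\to z$ strongly. There is a constant $K$, depending only on $L$, such that for $n\ge\eta^{-5}$*
$$\|x_n-Sx_n\|^2\le(1+K\eta)\frac{D^2}p,\qquad\|x_n-Tx_n\|^2\le(1+K\eta)\frac{pD^2}{q(p+q)}.$$
*If $S(C)\subset C$, then for the same $n$ we also have*
$$\|x_n-Sx_n\|^2\le(1+K\eta)\frac{qD^2}{p(p+q)}.$$

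**Proof.** Put $f_j=w_j-U_jv_j$. Let $\Delta$ denote the difference of a quantity at two points of $C\times Y$. The projection inequality gives $\langle\Delta y_j-\Delta f_j,\Delta w_j\rangle\ge0$. Since $U_j$ is nonexpansive,
$$\|\Delta v_j\|^2\ge\|\Delta w_j-\Delta f_j\|^2\ge\|\Delta w_j\|^2-2\langle\Delta y_j,\Delta w_j\rangle+\|\Delta f_j\|^2.$$
Consequently,
$$\|\Delta v_{j+1}\|^2\le\|\Delta v_j\|^2+2t\langle\Delta y_j,\Delta w_j\rangle-t\|\Delta f_j\|^2-t\eta\|\Delta(w_j-v_j)\|^2.$$
From $w_j-v_1=(w_j-v_j)+t\sum_{i<j}(w_i-v_i)$, we have
$$\sum_j\|\Delta(w_j-\bar w)\|^2\le\sum_j\|\Delta(w_j-v_1)\|^2\le L^2\sum_j\|\Delta(w_j-v_j)\|^2.$$
Since $\sum_j\Delta y_j=0$, it follows that
$$|\Delta\tilde y|^2\le|\Delta y|^2-2t\sum_j\langle\Delta y_j,\Delta w_j\rangle+t\eta\sum_j\|\Delta(w_j-v_j)\|^2.$$
Adding these estimates, we obtain, in the Hilbert space $H\times Y$,
$$\|\Delta(\Phi\xi)\|^2\le\|\Delta\xi\|^2-t\sum_j\|\Delta f_j\|^2-\eta^3|\Delta\tilde y|^2.\tag{12}$$
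So $\Phi$ is nonexpansive.

Every point of $\Omega\times\{0\}$ is fixed, with $f_j=0$ and $\tilde y=0$. Conversely, let $(v,y)$ be fixed. Comparing it with $(z,0)$ in (12) gives $f_j=0$ and $\tilde y=0$. Hence $y=0$ and $w_j=\bar w$ for all $j$. Then $v-\bar w=\eta^L(v-\bar w)$, so $v_j=w_j=v$ and $v\in\Omega$. Thus $F(\Phi)=\Omega\times\{0\}$, and Lemma 2.2 gives $\xi_n\to(z,0)$.

Fix $n\ge\eta^{-5}$, put $\rho=D/\sqrt n$, and take $\xi=(v,y)=\xi_n$. Below, the constants in $O(\cdot)$ depend only on $L$. Apply Lemma 3.2 to the self-mapping $\Phi$ with $m=n$. With (5) and (12), it gives
$$t\sum_j\|f_j\|^2+\eta^3|\tilde y|^2\le\rho^2.\tag{13}$$
By Lemma 2.2, $g=\|\xi-\Phi\xi\|\le2\eta^{5/2}\rho$. Writing $y-\tilde y=\big(y-(1-\eta^3)\tilde y\big)-\eta^3\tilde y$, we get
$$|y-\tilde y|\le g+\eta^{3/2}\rho\le2\eta^{3/2}\rho,\qquad[\tilde y,y-\tilde y]\le g|\tilde y|\le2\eta\rho^2.\tag{14}$$

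Since $|y-\tilde y|^2=t\sigma\sum_j\|w_j-\bar w\|^2$, we have $w_j-\bar w=O(\eta\rho)$. Hence $v_{j+1}-\bar w=\eta^j(v-\bar w)+O(\eta\rho)$. As $\|v-v_{L+1}\|\le g$ and $\eta^L\le1/2$, all $v_j$ and $w_j$ lie within $O(\eta\rho)$ of $v$.

Put $s=v-Sv$ and $r=v-Tv$. Then $f_j=s+O(\eta\rho)$ for $j\le k$, and $f_j=r+O(\eta\rho)$ for $j>k$. By (13),
$$k\|s\|^2+l\|r\|^2\le(1+O(\eta))\rho^2.\tag{15}$$
This gives the first estimate.

For $c\in C$, we sum the projection inequalities $\langle y_j-f_j,w_j-c\rangle\ge0$ and use (14):
$$\sum_j\langle f_j,w_j-c\rangle\le\sum_j\langle y_j,w_j\rangle=\frac{[y,y-\tilde y]}t\le\frac{4\eta^3+2\eta}t\rho^2.$$
Taking $c=Tv$ yields $\langle ks+lr,r\rangle\le O(\eta\rho^2)$. Therefore
$$l^2\|r\|^2-k^2\|s\|^2=2l\langle ks+lr,r\rangle-\|ks+lr\|^2\le O(\eta\rho^2).$$
Adding $k$ times (15), we obtain $lL\|r\|^2\le(1+O(\eta))k\rho^2$, which is the second estimate. If $S(C)\subset C$, we may also take $c=Sv$, and the same computation gives the third. □

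## 4. Lower Bounds

A *$(p,q)$-method* is given $H=\mathbb R^d$, $C$, $x$, $\alpha$ and $D$. It evaluates $S$ at no more than $p$ points of $C$ and $A$ at no more than $q$ points of $C$, in any order. It then returns a point $v\in C$. Each decision is a Borel function of a random seed and of the values received so far, and is defined for arbitrary such values. Operations involving only $C$, such as projections, are free. We call $(S,A)$ *admissible* if $\Omega$ contains a point within distance $D$ of $x$.

Our examples modify the cyclic shift of Park and Ryu [12] so that part of the error passes into one extra direction. To handle randomized methods we use a random orthonormal system, following Woodworth and Srebro [15] and Carmon et al. [2].

Let $n\ge1$, $N=n+1$, $h=D/\sqrt N$, $\eta>0$ and $d>N$. Fix a unit vector $e_0\in\mathbb R^d$, and let $e_1,\dots,e_N$ be orthonormal in $e_0^\perp$. For $1\le i\le n$, put
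$$E_i=\{v:|\langle e_i-e_{i+1},v\rangle|\le2\eta\},\qquad G_i=2P_{E_i}-I,$$
and let $G=G_1G_2\cdots G_n$. Each $G_i$ is nonexpansive and moves points only along $e_i-e_{i+1}$. A direct computation gives $|\langle e_i,G_iv\rangle-\langle e_{i+1},v\rangle|\le2\eta$. Hence
$$|\langle e_1,Gv\rangle-\langle e_N,v\rangle|\le2n\eta.\tag{16}$$

Let $\begin{pmatrix}c_0&s\\0&c_1\end{pmatrix}$ be a matrix of norm at most $1$. Let $\Lambda$ be the affine mapping that replaces the coordinates $(t_0,t_1)$ along $e_0,e_1$ by
$$\big(c_0t_0+s(t_1-h),\ h+c_1(t_1-h)\big)$$
and leaves the orthogonal component unchanged. Then $M=\Lambda G$ is nonexpansive. It fixes the point $z=h(e_1+\dots+e_N)$, whose norm is $D$.

**Lemma 4.1.** *Let $\rho>0$, $0<\theta<1$ and $d\ge N+N^2\rho^2/(\theta\eta^2)$. Suppose a method evaluates $M$ at no more than $n$ points and returns $v$, all these points having norm at most $\rho$. Then $e_1,\dots,e_N$ can be chosen so that, with probability at least $1-\theta$,*
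$$|\langle e_1,Gv\rangle|\le(2n+1)\eta.\tag{17}$$

**Proof.** We may assume that exactly $n$ evaluations are made. Choose the orthonormal system uniformly at random, independently of the seed. Consider an auxiliary run in which the $j$th evaluation is answered by $M_j=\Lambda G_1\cdots G_{j-1}$. Let $v_1,\dots,v_n$ be its evaluation points and $v_N$ its output.

The mapping $M_j$ depends only on $e_1,\dots,e_j$. So $v_j$ depends only on the seed and $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j$. Hence $\mathbb E\langle e_i,v_j\rangle^2\le\rho^2/(d-N)$. By Chebyshev's inequality and a union bound, with probability at least $1-\theta$,
$$|\langle e_i,v_j\rangle|\le\eta\qquad(1\le j\le i\le N).$$
On this event, $G_iv_j=v_j$ for $j\le i\le n$, so $Mv_j=M_jv_j$. By induction the true run coincides with the auxiliary run, and (16) gives (17). Fubini's theorem now provides a fixed orthonormal system with the required property. □

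**Theorem 4.2.** *Let $p,q\ge1$ be integers, let $D,\alpha,\varepsilon,\delta>0$, and let $0<\theta<1$. In each case below there are a dimension $d$ and a closed convex set $C\subset\mathbb R^d$ containing $x=0$ for which the assertion holds.*

*(i) Suppose $p\varepsilon^2<D^2$. For every $(p,q)$-method there is an admissible pair with $A=0$ such that $\|v-Sv\|>\varepsilon$ with probability at least $1-\theta$.*

*(ii) Suppose $(p+1)\varepsilon(\varepsilon+\delta)<D^2$ or $(q+1)\delta(\varepsilon+\delta)<D^2$. For every $(p,q)$-method there is an admissible pair with $S(C)\subset C$ such that, with probability at least $1-\theta$, either $\|v-Sv\|>\varepsilon$ or $\|v-T_{2\alpha}v\|>\delta$.*

**Proof.** Write $\zeta=\langle e_1,Gv\rangle$.

(i) Take $n=p$, $c_0=0$, $c_1=-1/n$ and $s=(1-n^{-2})^{1/2}$. Let $C=\{v\in e_0^\perp:\|v\|\le D\}$ and $S=M|_C$. The mapping $G$ preserves the coordinates along $e_0$ and along $u=N^{-1/2}\sum_{i=1}^Ne_i$. So, for $v\in C$,
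$$\langle u,v-Sv\rangle=\frac{1-c_1}{\sqrt N}(\zeta-h),\qquad\langle e_0,v-Sv\rangle=-s(\zeta-h).$$
Since $(1-c_1)^2/N+s^2=N/n$, inequality (17) implies
$$\|v-Sv\|\ge\sqrt{N/n}\,\big(h-(2n+1)\eta\big).$$
As $\eta\to0$, the right side tends to $D/\sqrt p>\varepsilon$. Fix a small $\eta$ and apply Lemma 4.1 with $\rho=D$.

(ii) Assume the first inequality. Take $n=p$, $c_1=0$ and
$$(c_0,s)=\frac{(\delta/2,\ h)}{\sqrt{h^2+\delta^2/4}}.$$
Let $C$ be the closed ball of radius $\rho\ge D$ about $0$. Put $U=P_CM$ and $Vv=v-2\langle e_0,v\rangle e_0$. Both are nonexpansive self-mappings of $C$ that fix $z$. Let $S=U$ and $A=(I-V)/(2\alpha)$, so that $T_{2\alpha}=V$. The mapping $A$ does not depend on $e_1,\dots,e_N$, and $Sv$ is determined by $Mv$. Hence Lemma 4.1 applies.

For $v\in C$ we have $\|Mv\|\le\rho+2D$, so $Uv=\mu Mv$ with $\rho/(\rho+2D)\le\mu\le1$. Suppose that (17) holds and $\|v-Vv\|\le\delta$. Then $|\langle e_0,v\rangle|\le\delta/2$, and
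$$\begin{aligned}\|v-Uv\|\ge\langle e_0,v-Uv\rangle&=(1-\mu c_0)\langle e_0,v\rangle+\mu s(h-\zeta)\\&\ge\mu\sqrt{h^2+\delta^2/4}-\delta/2-(2n+1)\eta.\end{aligned}$$
Since $h^2>\varepsilon(\varepsilon+\delta)$, the right side exceeds $\varepsilon$ when $\rho$ is large and $\eta$ is small. Fix such $\rho$ and $\eta$, and choose $d$ as in Lemma 4.1.

Under the second inequality, take $n=q$, interchange $\varepsilon$ and $\delta$, and put $S=V$ and $A=(I-U)/(2\alpha)$. □

## 5. Applications

We now combine the upper and lower bounds. We say that $(p,q)$-methods *guarantee* a property if, for every $d$, $C$ and $x\in C$, some $(p,q)$-method achieves it with probability at least $1/2$ for each admissible pair under consideration. All our upper bounds come from deterministic schemes and hold in every Hilbert space.

**Theorem 5.1.** *Let $m\ge1$, $D,\varepsilon>0$ and $0<\lambda<2\alpha$. Then $(m,m)$-methods guarantee $R_\lambda(v)\le\varepsilon$ if and only if $\varepsilon\ge D/\sqrt m$. The same is true for the class of pairs with $A=0$, where $R_\lambda(v)=\|v-Sv\|$.*

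**Proof.** Sufficiency follows from Theorem 3.3, and necessity from Theorem 4.2(i). □

**Remark.** For $A=0$, (1) is the scheme of Matsushita and Kuroiwa [11]. With $\alpha_n=1/(n+1)$ it is therefore asymptotically optimal, including the constant. When all points must lie in $C$, the bound $2D/(n+1)$ of Lemma 2.2 cannot be extended to nonself-mappings by any method.

Separate evaluation counts for two operators are familiar in convex minimization; see Lan [8]. For our problem they are as follows.

**Theorem 5.2.** *Fix $\varepsilon,\delta>0$, and consider the property*
$$\|v-Sv\|\le\varepsilon\quad\text{and}\quad\|v-T_{2\alpha}v\|\le\delta.\tag{18}$$
*Put $Q=1/(\delta(\varepsilon+\delta))$. For the class of pairs with $S(C)\subset C$, put $P=1/(\varepsilon(\varepsilon+\delta))$ and $c=1$. For the class of all pairs, put $P=1/\varepsilon^2$ and $c=5/4$. The following hold for either class.*

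*(i) If $p,q\ge1$ and $(p,q)$-methods guarantee (18), then $p\ge PD^2-1$ and $q\ge QD^2-1$.*

*(ii) For each $\theta>1$ there are $k,l,\eta$ such that, for all large $D$, the scheme of Theorem 3.4 achieves (18) for every admissible pair with at most $\theta PD^2$ evaluations of $S$ and $\theta cQD^2$ evaluations of $A$.*

**Proof.** Part (i) follows from Theorem 4.2.

For (ii), first omit the factor $1+K\eta$ in Theorem 3.4 and substitute $p=PD^2$, $q=cQD^2$. For self-mappings, the two bounds become $\varepsilon^2$ and $\delta^2$. For the class of all pairs, the first bound is $\varepsilon^2$. The second is at most $\delta^2$, because with $u=\varepsilon/(\varepsilon+\delta)$,
$$\frac{\delta^2q(p+q)}{pD^2}=\frac54(1-u)+\frac{25}{16}u^2=1+\Big(\frac54u-\frac12\Big)^2\ge1.$$

These bounds are continuous and homogeneous of degree $-1$ in $(p,q)$. So there are positive $P'<\theta P$ and $Q'<\theta cQ$, with rational ratio $P'/Q'=k/l$, such that the bounds at $(P'D^2,Q'D^2)$ are strictly below $\varepsilon^2$ and $\delta^2$. Choose $\eta$ so small that this remains true with the factor $1+K\eta$, and put $n=\lceil P'D^2/k\rceil$. For large $D$ we have $n\ge\eta^{-5}$, $kn\le\theta PD^2$ and $ln\le\theta cQD^2$. Theorem 3.4 now gives (18). □

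For a single inverse-strongly-monotone variational inequality, Diakonikolas [3, Theorem 2.6] obtained a gap of order $1/m$ on bounded sets. Lemma 3.2 gives the exact constant.

**Theorem 5.3.** *Let $A:C\to H$ be $\alpha$-inverse-strongly-monotone, let $x\in C$, and let $x_m$ be given by (9) with $W=I-2\alpha A$. Then, for every $D>0$,*
$$\sup\{\langle Ax_m,x_m-y\rangle:y\in C,\ \|y-x\|\le D\}\le\frac{D^2}{4\alpha m}.$$
*No smaller bound can be guaranteed in all dimensions with $m$ evaluations of $A$, even if $C$ lies in the ball of radius $D$ about $x$.*

**Proof.** The mapping $W$ is nonexpansive, so the upper bound is (10) with $n=m$. For the lower bound, take $C$, $S$ and $z$ from the proof of Theorem 4.2(i), with $p=m$, and put $A=(I-S)/(2\alpha)$. Evaluating $A$ is equivalent to evaluating $S$, and
$$\langle Av,v-z\rangle\ge\frac{\|v-Sv\|^2}{4\alpha}.$$
Theorem 4.2(i) applies to every $\varepsilon<D/\sqrt m$, which proves the assertion. □

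**Note.** We leave two questions on nonself-mappings open. Can one sequence satisfy $R_\lambda(x_n)\le D/\sqrt n$ for all $n$ at once? Can the factor $5/4$ in Theorem 5.2 be replaced by $1$?
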